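\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dlrom}{\ensuremath{\mathcal{DLRO}^{-\{\leq\}}}}
\newcommand{\dllog}{\ensuremath{\mathcal{DL}\mathit{+log}}}
\newcommand{\EXP}{\textsc{exptime}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\db}{\mathfrak{A}}
\newcommand{\facts}{\mathit{facts}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cert}{\mathcal{B}}

\title{Guarded Hybrid Knowledge Bases\\ with a Transitive Role of Bounded Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G-hybrid knowledge bases combine an ontology in the Description Logic \dlrom{} with a guarded logic program. Heymans et al.\ proved their satisfiability problem 2-\EXP-complete, and noted that the logic lacks the transitive roles of OWL DL. We determine the cost of adding one transitive role whose chains have at most $h$ elements, such as a part-of hierarchy with $h$ levels. The rules may use this role anywhere. For every fixed $h$, satisfiability checking is $(\lceil h/2\rceil+1)$-\EXP-complete, and it is $\lceil h/2\rceil$-\EXP-complete under any fixed arity bound of at least four. If databases are supplied as program facts, including facts that list the individuals and declare them distinct, then these knowledge bases define exactly the properties in $\lceil h/2\rceil$-\EXP. Thus every second level costs one exponential, and the polynomial reduction to guarded programs cannot be extended even to three levels. With two transitive roles of three levels each, satisfiability checking is undecidable.
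\end{abstract}

\section{Introduction}

Combinations of Description Logics (DLs) with nonmonotonic rules usually stay decidable by limiting what rules can say about anonymous individuals, as in \dllog{} \citep{rosati}. The \emph{g-hybrid knowledge bases} of \citet{ghybrid} take another route. They pair a \dlrom{} knowledge base with a guarded program under the open answer set semantics \citep{oasp}, and any DL atom may serve as a guard. Satisfiability checking is 2-\EXP-complete, by a polynomial translation of the DL part into guarded rules.

\citet{ghybrid} name two features of OWL DL that their logic lacks: number restrictions and transitive roles. We study the second. Some restriction is to be expected, since one transitive relation makes the guarded fragment of first-order logic with equality undecidable (see Section~\ref{sec:related}). The known remedies allow the relation only in guards \citep{szwast} or never in guards \citep{amarilli}. Neither suits g-hybrid knowledge bases, whose rules may use DL atoms anywhere. We restrict the relation instead. Many transitive roles describe hierarchies with a fixed number of levels, such as city, region and country. We say that a role has \emph{height at most $h$} if its chains have at most $h$ elements.

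Fix $h\geq 1$ and let $k=\lceil h/2\rceil$. For g-hybrid knowledge bases with one transitive role of height at most $h$, we prove the following.
\begin{itemize}
\item Satisfiability checking is $(k+1)$-\EXP-complete. Under any fixed arity bound of at least four, it is $k$-\EXP-complete (Theorem~\ref{th:complexity}).
\item Suppose that a database is given as program facts, including facts that list its individuals and declare them distinct. Then a class of databases can be defined by a fixed knowledge base iff it is closed under isomorphism and belongs to $k$-\EXP{} (Theorem~\ref{th:capture}). No order on the database is assumed.
\end{itemize}
For $h\leq2$ transitivity is vacuous, and we recover the 2-\EXP{} bound of Heymans et al. Heights 3 and 4 give 3-\EXP, heights 5 and 6 give 4-\EXP, and so on. The restriction to one role is necessary, because two transitive roles of height 3 lead to undecidability (Theorem~\ref{th:two}).

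For an example of the interaction we have in mind, take the ontology
\[
\pr{Laptop}\sqsubseteq\exists\,\pr{partOf}^-.\pr{Battery}
\qquad\quad
\pr{Battery}\sqsubseteq\exists\,\pr{partOf}^-.\pr{Hazardous}
\]
and the following program, where $\pr{permit}$ is a ternary role and $\pr{Authority}$ is a concept:
\[
\begin{array}{rcl}
\pr{cleared}(X,Y)&\gets&\pr{permit}(X,Y,Z),\ \pr{Authority}(Z)\\
\pr{blocked}(Y)&\gets&\pr{partOf}(X,Y),\ \pr{Hazardous}(X),\ \naf\pr{cleared}(X,Y)
\end{array}
\]
If $\pr{partOf}$ is transitive, a laptop that is not blocked needs a permit for an anonymous part two levels below it. So transitivity creates new guards, and these can call for new individuals. In general the new individuals may in turn join the hierarchy. This feedback is the source of the high complexity.

Section~\ref{sec:prel} recalls open answer sets and g-hybrid knowledge bases, and Section~\ref{sec:height} adds the transitive role. Section~\ref{sec:upper} gives a decision procedure, and Section~\ref{sec:lower} gives the matching simulation of Turing machines. Section~\ref{sec:results} derives the main theorems. We discuss related work in Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}.

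\section{Preliminaries}\label{sec:prel}

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-\EXP{} consists of the problems decidable in deterministic time $\exp_j(n^{O(1)})$. Hardness refers to polynomial-time reductions. Arities are written in unary.

\subsection{Open Answer Set Programming}

We use the definitions of \citet{ghybrid}. Terms are constants or variables. An atom is \emph{regular} if it is not an equality. A \emph{literal} is an atom $a$ or an expression $\naf a$. For a set $\alpha$ of literals, $\alpha^+$ is the set of its unnegated atoms and $\alpha^-$ is the set of atoms that it contains under $\pr{not}$. A \emph{program} is a finite set of rules $\alpha\gets\beta$, where $\alpha$ and $\beta$ are finite sets of literals and $\alpha^+$ is empty or consists of one regular atom. The head $\alpha$ is read as a disjunction and the body $\beta$ as a conjunction. A rule with an empty head is a \emph{constraint}. A \emph{free rule} has the form $q(\vec X)\lor\naf q(\vec X)\gets$.

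A program is \emph{guarded} if every non-free rule with variables has a \emph{guard}, that is, an atom in $\beta^+$ that contains all variables of the rule. The guard may be an equality.

A \emph{pre-interpretation} $U=(D,\sigma)$ consists of a non-empty set $D$ and a map $\sigma$ from the constants to $D$, not necessarily injective. The ground program $P_U$ is obtained by applying $\sigma$ to the constants of $P$ and substituting elements of $D$ for the variables in all ways. A set $M$ of regular atoms over $D$ determines the truth of ground literals and rules classically, with equality read as identity. The \emph{reduct} of $P_U$ contains $\alpha^+\gets\beta^+$ for every rule of $P_U$ such that all atoms of $\alpha^-$ are true and all atoms of $\beta^-$ are false in $M$. If $M$ is a minimal model of the reduct, then $M$ is an \emph{answer set} of $P_U$ and $(U,M)$ is an \emph{open answer set} of $P$. A predicate $p$ is \emph{satisfiable} if some open answer set contains a $p$-atom. For guarded programs this problem is 2-\EXP-complete \citep{oasp}.

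A rule $\alpha\gets\beta$ of $P_U$ is a \emph{support} of $a$ in $M$ if $\alpha^+=\{a\}$, the body is true, and all atoms of $\alpha^-$ are true. Its \emph{premises} are the regular atoms of $\beta^+$. We use the following standard characterization \citep[cf.][]{fages}.

\begin{lemma}\label{lem:support}
$M$ is an answer set of $P_U$ iff $M$ satisfies $P_U$ and there is a map $\rho:M\to\mathbb N$ such that every $a\in M$ has a support whose premises $b$ all satisfy $\rho(b)<\rho(a)$.
\end{lemma}
\begin{proof}
$M$ satisfies $P_U$ iff it satisfies the reduct. The reduct is a Horn program with finite bodies, so a model of it is minimal iff each of its atoms has a finite derivation.
\end{proof}

\subsection{G-hybrid Knowledge Bases}

The role and concept expressions of \dlrom{} are built from role names $\mathbf P$, concept names $A$ and constants $o$:
\[
\begin{array}{rcl}
\mathbf R&\to&\top_n\mid\mathbf P\mid(\$i/n:C)\mid\neg\mathbf R\mid\mathbf R_1\sqcap\mathbf R_2\\
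C&\to&\top_1\mid A\mid\neg C\mid C_1\sqcap C_2\mid\exists[\$i]\mathbf R\mid\{o\}
\end{array}
\]
Here $\top_1$ denotes the domain, and $\top_n$ denotes an $n$-ary relation that contains all $n$-ary roles. Negation is complement within $\top_1$ or $\top_n$, and $\sqcap$ is intersection. The role $(\$i/n:C)$ selects the tuples of $\top_n$ whose $i$th component is in $C$. The concept $\exists[\$i]\mathbf R$ is the $i$th projection of $\mathbf R$, and $\{o\}$ is a singleton. A DL knowledge base is a finite set of inclusions between concepts or between roles of equal arity.

A \emph{g-hybrid knowledge base} is a pair $(\Sigma,P)$ of a \dlrom{} knowledge base and a guarded program. A \emph{model} is a triple $(U,\mathcal I,M)$. Here $U$ is a pre-interpretation, and $\mathcal I$ is a model of $\Sigma$ that has the same domain and agrees with $U$ on shared constants. The set $M$ is an answer set of the program that remains of $P_U$ once all literals over concept and role names of $\Sigma$ have been evaluated in $\mathcal I$. A predicate of $P$ or concept expression of $\Sigma$ is \emph{satisfiable} if it is non-empty in some model.

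\begin{theorem}[\citealp{ghybrid}, Theorems 1 and 2]\label{th:source}
From $\Sigma$ one can compute in polynomial time a guarded program $\Phi(\Sigma)$ such that $p$ is satisfiable w.r.t.\ $(\Sigma,P)$ iff $p$ is satisfiable w.r.t.\ $\Phi(\Sigma)\cup P$.
\end{theorem}

We also use two features of their construction. The predicates of $\Phi(\Sigma)$ are unary or have the arity of a role in $\Sigma$. Both directions of the proof keep the domain and the extension of every role name.

\section{Knowledge Bases of Bounded Height}\label{sec:height}

A \emph{chain} of a binary relation $t$ is a sequence $x_1,\dots,x_r$ of elements, not necessarily distinct, with $t(x_i,x_{i+1})$ for all $i<r$. The relation has \emph{height at most $h$} if $r\leq h$ for all its chains. In particular, it then has no cycles.

\begin{definition}
A \emph{knowledge base of height $h$} is a g-hybrid knowledge base $(\Sigma,P)$ with a distinguished binary role name $t$ of $\Sigma$. Its models are the models of $(\Sigma,P)$ in which $t$ is transitive and has height at most $h$.
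\end{definition}

The bound on the height can be stated in \dlrom{} itself. Let $C_1=\top_1$ and $C_{i+1}=\exists[\$1](t\sqcap(\$2/2:C_i))$, and use the axiom $C_{h+1}\sqsubseteq\neg\top_1$. So the only new feature is transitivity, which is vacuous for $h\leq 2$.

To compare the expressiveness of different heights, we separate the knowledge base from its data. A \emph{schema} is a finite set of predicates. A \emph{database} $\db$ is a finite structure for a schema whose domain $A$ has at least two elements. We regard these elements as fresh constants. The program $\facts(\db)$ consists of the facts
\[
\pr{dom}(a)\gets\quad(a\in A),\qquad
\pr{diff}(a,b)\gets\quad(a,b\in A,\ a\neq b),\qquad
r(\vec a)\gets\quad(\vec a\in r^{\db}).
\]

\begin{definition}
A class $\mathcal C$ of databases over a schema is \emph{definable at height $h$} if there are a knowledge base $(\Sigma,P)$ of height $h$ and a predicate $p$ such that, for every database $\db$ over the schema, $\db\in\mathcal C$ iff $p$ is satisfiable w.r.t.\ $(\Sigma,P\cup\facts(\db))$.
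\end{definition}

Since the facts are part of the program, their predicates are closed unless they also occur in $\Sigma$ or in other rule heads. The $\pr{diff}$ facts make up for the absence of a unique name assumption. They also provide a guard for each pair of distinct individuals. We use all three properties in Section~\ref{sec:lower}.

\section{A Decision Procedure}\label{sec:upper}

Fix $h$ and let $k=\lceil h/2\rceil$. By Theorem~\ref{th:source}, it suffices to consider a guarded program $Q$ with a binary predicate $t$. Call an open answer set of $Q$ \emph{admissible} if $t$ is transitive in it and has height at most $h$.

We will build admissible open answer sets by attaching small pieces, one for each atom that needs a support. Transitivity relates the elements of a new piece to old elements, and each such pair may act as a guard. To make sure that all these pairs can be handled, we give every element a colour that describes its neighbours. One side is enough: an element in the lower half of the hierarchy records the colours below it, and an element in the upper half records the colours above it. Colours are therefore nested only $k$ deep.

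Let $w\geq2$ bound the arities in $Q$. Every rule of $Q$ then has at most $w$ variables. Fix a set $K$ and a surjection $\sigma$ from the constants of $Q$ onto $K$. A \emph{structure} $N$ is a domain containing $K$, together with a set of regular atoms over this domain and the predicates of $Q$. Elements outside $K$ are \emph{anonymous}. For a set $X$ of elements, the \emph{restriction} $N[X]$ is the substructure induced on $K\cup X$. We write $N[x]$ if $X=\{x\}$, and $N[a]$ if $X$ is the set of arguments of the atom $a$. The \emph{type} of $x\in K$ is $x$ itself. The type of an anonymous $x$ is the set of atoms of $N[x]$, with $x$ replaced by a fixed placeholder.

A \emph{colour} is a triple $\gamma=(\tau,\ell,\Gamma)$ consisting of a type, a \emph{layer} $\ell\in\{1,\dots,h\}$, and a set $\Gamma=\Gamma(\gamma)$ of colours, subject to the following.
\begin{itemize}
\item If $\ell\leq k$, then $\gamma$ is called \emph{low} and all members of $\Gamma$ have layers smaller than $\ell$.
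\item If $\ell>k$, then $\gamma$ is called \emph{high} and all members of $\Gamma$ have layers greater than $\ell$.
\end{itemize}
This defines the low colours by recursion from layer $1$ upwards, and the high colours by recursion from layer $h$ downwards.

In a \emph{coloured structure}, every element $x$ has a colour $\chi(x)$ whose first component is the type of $x$. Moreover, for every atom $t(x,y)$,
\begin{itemize}
\item the layer of $\chi(x)$ is smaller than that of $\chi(y)$,
\item $\chi(x)\in\Gamma(\chi(y))$ if $\chi(y)$ is low, and
\item $\chi(y)\in\Gamma(\chi(x))$ if $\chi(x)$ is high.
\end{itemize}
Restrictions of coloured structures keep their colours and are again coloured structures. A \emph{bag} is a coloured structure that has at most $w$ anonymous elements, has a transitive $t$, and satisfies all ground instances of rules of $Q$ over its domain. The \emph{pattern} of an atom $a$ in a coloured structure $N$ is the pair $(N[a],a)$. We identify bags, and patterns, that differ only in the names of anonymous elements.

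Let $\cert$ be a set of bags. Write $\gamma\prec\delta$ if some bag in $\cert$ has an atom $t(x,y)$ with $\chi(x)=\gamma$ and $\chi(y)=\delta$. Define sets of patterns $F_0\subseteq F_1\subseteq\cdots$ as follows. The set $F_0$ is empty. The set $F_{r+1}$ contains the pattern of an atom $a$ of a bag $B\in\cert$ whenever $a$ has a support in $B$ all of whose premises have patterns in $F_r$. The \emph{rank} of a pattern is the least $r$ such that it belongs to $F_r$, if there is one.

\begin{definition}
A \emph{certificate} is a set $\cert$ of bags, all with the same coloured restriction to $K$, such that:
\begin{itemize}
\item[(C1)] $\cert$ is closed under restrictions.
\item[(C2)] Let $\gamma\prec\delta$. If $\gamma$ is low, then $\gamma'\prec\delta$ for all $\gamma'\in\Gamma(\gamma)$. If $\delta$ is high, then $\gamma\prec\delta'$ for all $\delta'\in\Gamma(\delta)$.
\item[(C3)] The pattern of every atom of every bag in $\cert$ has a rank.
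\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cert}
$Q$ has an admissible open answer set with a $p$-atom iff, for some $K$ and $\sigma$, some certificate contains a bag with a non-empty domain and a $p$-atom.
\end{lemma}
\begin{proof}
($\Rightarrow$) Let $((D,\sigma),M)$ be such an open answer set, and let $K$ be the image of $\sigma$. Let the layer of $x$ be the largest number of elements in a chain ending in $x$. If this is at most $k$, put $\Gamma(\chi(x))=\{\chi(y)\mid t(y,x)\in M\}$. Otherwise put $\Gamma(\chi(x))=\{\chi(y)\mid t(x,y)\in M\}$. This makes $M$ a coloured structure. Let $\cert$ consist of its restrictions with at most $w$ anonymous elements. These are bags, one of them is non-empty and has a $p$-atom, and (C1) holds.

For (C2), let $t(x,y)\in M$ with $\chi(x)$ low, and let $\gamma'\in\Gamma(\chi(x))$. Then $\gamma'=\chi(x')$ for some $x'$ with $t(x',x)\in M$. Transitivity gives $t(x',y)\in M$, so $\gamma'\prec\chi(y)$. The other half is symmetric. Condition (C3) follows by induction on the map $\rho$ of Lemma~\ref{lem:support}, since every support mentions at most $w$ anonymous elements and so lies in a bag of $\cert$.

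($\Leftarrow$) Let $\cert$ be such a certificate. First observe that $\prec$ is transitive. Suppose $\gamma'\prec\gamma\prec\delta$. If $\gamma$ is low, then $\gamma'\in\Gamma(\gamma)$, and (C2) applied to $\gamma\prec\delta$ gives $\gamma'\prec\delta$. If $\gamma$ is high, then $\delta\in\Gamma(\gamma)$, and (C2) applied to $\gamma'\prec\gamma$ gives the same.

Call a coloured structure $N$ \emph{good} if $t$ is transitive in $N$, and $N[x]$ and $N[a]$ belong to $\cert$ for all elements $x$ and atoms $a$ of $N$. Every bag in $\cert$ is good by (C1). In a good structure, $t(x,y)$ implies $\chi(x)\prec\chi(y)$.

\emph{Attaching a support.} Let $N$ be finite and good, and let $a$ be an atom of $N$. By (C3), some $B\in\cert$ has an atom with the same pattern as $a$, and a support for it whose premises have patterns of smaller rank. Rename the anonymous elements of $B$ so that this atom is $a$, so that $B[a]=N[a]$, and so that all other elements of $B$ are new. Let $G$ be the domain of $N[a]$. We construct a finite good structure $N'$ that has both $N$ and $B$ as restrictions.

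Start with $N\cup B$. Call $(x,y)$ a \emph{cross pair} if one of $x,y$ lies in $N\setminus G$, the other lies in $B\setminus G$, and $N\cup B$ contains $t(x,z)$ and $t(z,y)$ for some $z\in G$. In that case $\chi(x)\prec\chi(z)\prec\chi(y)$, and hence $\chi(x)\prec\chi(y)$. So some bag in $\cert$ has an atom $t(x',y')$ with $\chi(x')=\chi(x)$ and $\chi(y')=\chi(y)$. The types show that $x'$ and $y'$ are anonymous, and the layers show that they are distinct. By restricting and renaming we obtain a bag $B_{xy}\in\cert$ on $K\cup\{x,y\}$ that contains $t(x,y)$. Since colours include types, $B_{xy}$ agrees with $N\cup B$ on $K\cup\{x\}$ and on $K\cup\{y\}$. Let $N'$ be the union of $N$, $B$, and one bag $B_{xy}$ for each cross pair.

Because of the layers, $(x,y)$ and $(y,x)$ are never both cross pairs. Every atom that $B_{xy}$ adds contains $x$ and $y$ and no other anonymous element, and $N\cup B$ has no such atom. Hence $N$, $B$ and all $B_{xy}$ are restrictions of $N'$. Every element and atom of $N'$ lies in one of them. So $N'$ is a coloured structure, and it is good provided that $t$ is transitive.

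The only $t$-atom that $B_{xy}$ adds is $t(x,y)$, again because of the layers. It therefore suffices to show that a pair joined by a $t$-path in $N\cup B$ is an edge or a cross pair. Take a shortest such path, and suppose that it has at least two edges. Since $t$ is transitive in $N$ and in $B$, of any two consecutive edges one lies only in $N$ and the other only in $B$. So all inner vertices are in $G$. An edge inside $G$ lies in both structures. Hence there is just one inner vertex, and the two ends form a cross pair.

\emph{The limit.} Start with a non-empty bag of $\cert$ that has a $p$-atom. Attach supports repeatedly, in such an order that every atom that appears is eventually treated. Every stage is a restriction of the next, so the union $M$ is good. Its relation $t$ has height at most $h$ because of the layers.

Consider a ground instance of a non-free rule whose body is true in $M$. If its guard is a regular atom $a$, all its elements lie in $M[a]$. If its guard is an equality, or if the rule has no variables, they lie in some $M[x]$. These restrictions are bags, so the instance is satisfied. Instances of free rules are always satisfied. Finally, let $\rho(a)$ be the rank of the pattern of $a$. Every attached bag is a restriction of $M$, so the support it provides is a support in $M$. By Lemma~\ref{lem:support}, $M$ is an answer set.
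\end{proof}

\begin{theorem}\label{th:upper}
Fix $h$ and let $k=\lceil h/2\rceil$. For a guarded program $Q$ of size $n$ with arities at most $w$, where $2\leq w\leq n$, one can decide in time $\exp_k(n^{O(w)})$ whether some admissible open answer set has a $p$-atom.
\end{theorem}
\begin{proof}
There are at most $m=n(n+w)^w=n^{O(w)}$ atoms over the domain of a bag, and so at most $2^m+n$ types. Let $c_j$ be the number of low colours of layer at most $j$. Then $c_0=0$ and $c_j\leq c_{j-1}+(2^m+n)2^{c_{j-1}}$, so $c_k\leq\exp_k(m^{O(1)})$. The high colours occupy $h-k\leq k$ layers and obey the same bound. A bag consists of a set of atoms and at most $n+w$ colours. So the number of bags is also at most $\exp_k(m^{O(1)})$.

Go through all choices of $K$, of $\sigma$, and of a coloured structure on $K$. For each choice, start with all bags that have this restriction to $K$. Repeatedly delete a bag if, relative to the current set, one of its restrictions is missing, or (C2) fails for the colours of one of its $t$-atoms, or one of its patterns has no rank. The relation $\prec$ and the sets $F_r$ grow with the set of bags. Hence no member of a certificate for this choice is ever deleted, and the final set is the largest certificate. We test it for the condition in Lemma~\ref{lem:cert}. The total time is polynomial in $m$ and in the numbers of choices, colours and bags.
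\end{proof}

\section{Counting with a Transitive Role}\label{sec:lower}

We now show that height $2k-1$ suffices to simulate Turing machines for a $k$-fold exponential number of steps. The ontology is always $\Sigma_0=\{t\sqsubseteq t\}$. Its only effect is that $t$ behaves as a predicate with a free rule, so we argue directly about open answer sets.

\subsection{Dispensing with Guards}

A \emph{specification} is a program whose predicates are divided into \emph{closed}, \emph{free} and \emph{defined} ones. It consists of:
\begin{itemize}
\item ground facts for the closed predicates;
\item a free rule, with distinct variables, for each free predicate;
\item \emph{definitions}, which are rules, not necessarily guarded, whose head is one defined atom and whose body has no defined predicate under $\pr{not}$;
\item \emph{checks}, which are guarded constraints in which defined predicates occur only under $\pr{not}$.
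\end{itemize}
By Lemma~\ref{lem:support}, the open answer sets of a specification are obtained as follows. Choose a pre-interpretation and the free atoms, add the facts, and close under the definitions. Keep the result if it violates no check.

Let $P$ be a specification with at most $v$ variables per definition. Form $P^g$ by adding a new free predicate $g$ of arity $v$, and adding to the body of each definition with variables a $g$-atom that lists these variables, with repetitions if necessary. Then $P^g$ is guarded.

\begin{lemma}\label{lem:guard}
A defined predicate $p$ is satisfiable w.r.t.\ $P$ iff it is satisfiable w.r.t.\ $P^g$. Both directions keep the domain and all free predicates of $P$.
\end{lemma}
\begin{proof}
($\Rightarrow$) Make $g$ true of all tuples.
($\Leftarrow$) Removing the $g$-atoms from the definitions can only enlarge the closure. This preserves the $p$-atoms. It violates no check, because checks use defined predicates only under $\pr{not}$.
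\end{proof}

In the rest of this section, $\pr{dom}$, $\pr{diff}$ and the predicates of the schema are closed. They are given by $\facts(\db)$ for a database $\db$ whose domain $A$ has $n$ elements.

\subsection{Ordering the Data}

We guess a successor relation on $A$ using free predicates $\pr{min}$, $\pr{max}$ and $\pr{next}$. Functionality of $\pr{next}$ is not a guarded condition, so we enforce it indirectly:
\[
\begin{array}{rcl}
\pr{reach}(X)&\gets&\pr{min}(X)\\
\pr{reach}(Y)&\gets&\pr{reach}(X),\ \pr{next}(X,Y)\\
\pr{before}(Y,X)&\gets&\pr{min}(Y),\ \naf\pr{min}(X)\\
\pr{before}(Z,X)&\gets&\pr{before}(Y,X),\ \pr{next}(Y,Z),\ \naf\pr{next}(Y,X)
\end{array}
\]
\[
\begin{array}{l@{\qquad}l}
\gets\pr{diff}(X,X)&\gets\pr{next}(X,Y),\ \naf\pr{diff}(X,Y)\\
\gets\pr{min}(X),\ \naf\pr{dom}(X)&\gets\pr{next}(X,Y),\ \pr{max}(X)\\
\gets\pr{max}(X),\ \naf\pr{dom}(X)&\gets\pr{next}(X,Y),\ \naf\pr{before}(X,Y)\\
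\gets\pr{dom}(X),\ \naf\pr{reach}(X)&\gets\pr{diff}(X,Y),\ \naf\pr{before}(X,Y),\ \naf\pr{before}(Y,X)
\end{array}
\]
The check $\gets\pr{diff}(X,X)$ makes $\sigma$ injective on $A$, and we identify $A$ with its image.

\begin{lemma}\label{lem:order}
In every open answer set there is an enumeration $a_0,\dots,a_{n-1}$ of $A$ such that $\pr{min}=\{a_0\}$, $\pr{next}=\{(a_i,a_{i+1})\mid i<n-1\}$ and $\pr{max}\subseteq\{a_{n-1}\}$. Conversely, every enumeration, with $\pr{max}=\{a_{n-1}\}$, passes the checks.
\end{lemma}
\begin{proof}
The three free predicates hold only within $A$. Every $x\in A$ has a finite distance $\delta(x)$ from the set $\pr{min}$ along $\pr{next}$. An atom $\pr{before}(y,x)$ holds iff $x\notin\pr{min}$ and there is a path from $\pr{min}$ to $y$ on which no vertex, except possibly the last, has an edge to $x$.

Let $x,y\in A$, and suppose that each distance below $\delta(x)$ is attained only once. We claim that $\pr{before}(y,x)$ implies $\delta(y)<\delta(x)$. Indeed, $\delta(x)\geq1$, and the only element at distance $\delta(x)-1$ has an edge to $x$. If $\delta(y)\geq\delta(x)$, every path from $\pr{min}$ to $y$ visits this element before its last vertex, a contradiction.

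If some distance were attained twice, two elements at the least such distance would violate the check on $\pr{diff}(X,Y)$. So $\delta$ enumerates $A$. An edge $\pr{next}(y,x)$ implies $\delta(x)\leq\delta(y)+1$. It also implies $\pr{before}(y,x)$, and hence $\delta(y)<\delta(x)$. Thus $\pr{next}$ is the successor relation, and only $a_{n-1}$ can be in $\pr{max}$.

For the converse, note that $\pr{before}(a_i,a_j)$ holds whenever $i<j$.
\end{proof}

\subsection{Nested Counters}

Fix $k,d\geq1$ and let $L_j=\exp_j(n^d)$. We represent the numbers below $L_j$ for each \emph{level} $j=0,\dots,k$. A number of level $j\geq1$ is a string of $L_{j-1}$ bits, whose positions are numbers of level $j-1$. An example shows how the role stores these bits.

\begin{example}
Suppose there are four positions and $x$ is to represent $6$, which has ones at positions $1$ and $2$. We place elements representing $0$ and $3$ below $x$, and elements representing $1$ and $2$ above $x$. Rules can read a bit of $x$ by finding a suitable neighbour. We must prevent a position from occurring on both sides. Transitivity does this: any $v$ below $x$ and any $v'$ above $x$ share the guard $t(v,v')$, so a check can require them to represent different numbers. The neighbours store their own bits in the same way. Each level of nesting thus uses one more layer below and one more above.
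\end{example}

Every level $j$ has defined predicates $\pr{first}_j$, $\pr{last}_j$ and $\pr{succ}_j$. Every level $j\geq1$ also has $\pr{eq}_j$ and $\pr{neq}_j$. Their \emph{intended meanings} for numbers $x,y<L_j$ are, in this order, $x=0$, $x=L_j-1$, $y=x+1$, $x=y$ and $x\neq y$.

\paragraph{Level 0.}
Numbers of level $0$ are represented by tuples in $A^d$, with $\val_0(a_{i_1},\dots,a_{i_d})=\sum_r i_rn^{r-1}$. We use the following definitions, the last one for each $r=1,\dots,d$:
\[
\begin{array}{rcl}
\pr{first}_0(\vec X)&\gets&\pr{min}(X_1),\dots,\pr{min}(X_d)\\
\pr{last}_0(\vec X)&\gets&\pr{max}(X_1),\dots,\pr{max}(X_d)\\
\pr{succ}_0(\vec X,Y_1,\dots,Y_r,X_{r+1},\dots,X_d)&\gets&\pr{max}(X_1),\dots,\pr{max}(X_{r-1}),\\
&&\pr{min}(Y_1),\dots,\pr{min}(Y_{r-1}),\ \pr{next}(X_r,Y_r),\\
&&\pr{dom}(X_{r+1}),\dots,\pr{dom}(X_d)
\end{array}
\]

\paragraph{Bits.}
Numbers of higher levels are represented by single elements. In the rules for level $j$, the symbols $I$ and $I'$ stand for $d$-tuples of variables if $j=1$, and for single variables if $j\geq2$. Level $1$ stores its bits in a free predicate $\pr{mem}$:
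\[
\pr{bit}^0_1(X,I)\gets\naf\pr{mem}(X,I)
\qquad\qquad
\pr{bit}^1_1(X,I)\gets\pr{mem}(X,I)
\]
For each binary word $u$ of length less than $k$ we take a free unary predicate $\pr{lab}_u$, called a \emph{label}. For $u\neq u'$ we add the check $\gets\pr{lab}_u(X),\pr{lab}_{u'}(X)$. For $2\leq j\leq k$ and every word $u$ of length $k-j$ we add
\begin{align}
\pr{bit}^0_j(X,I)&\gets\pr{lab}_u(X),\ t(V,X),\ \pr{lab}_{u0}(V),\ \pr{eq}_{j-1}(V,I)\label{eq:zero}\\
\pr{bit}^1_j(X,I)&\gets\pr{lab}_u(X),\ t(X,V),\ \pr{lab}_{u1}(V),\ \pr{eq}_{j-1}(V,I)\label{eq:one}\\
&\gets t(V,V'),\ \pr{lab}_{u0}(V),\ \pr{lab}_{u1}(V'),\ \naf\pr{neq}_{j-1}(V,V')\label{eq:check}
\end{align}

\paragraph{Comparisons.}
Each $R\in\{\pr{succ},\pr{eq},\pr{neq}\}$ is recognized by a fixed deterministic finite automaton that reads two bit strings of equal length in parallel, least significant bit first. For $\pr{succ}$, it accepts $(1,0)^*(0,1)\{(0,0),(1,1)\}^*$. Let $q_0$ be the initial state and $f$ the transition function. For $1\leq j\leq k$, all states $q$, all accepting states $q'$, and all bits $b,c$, we add
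\[
\begin{array}{rcl}
\pr{run}^{R,j}_{f(q_0,b,c)}(X,Y,I)&\gets&\pr{first}_{j-1}(I),\ \pr{bit}^b_j(X,I),\ \pr{bit}^c_j(Y,I)\\[2pt]
\pr{run}^{R,j}_{f(q,b,c)}(X,Y,I')&\gets&\pr{run}^{R,j}_q(X,Y,I),\ \pr{succ}_{j-1}(I,I'),\ \pr{bit}^b_j(X,I'),\ \pr{bit}^c_j(Y,I')\\[2pt]
R_j(X,Y)&\gets&\pr{run}^{R,j}_{q'}(X,Y,I),\ \pr{last}_{j-1}(I)
\end{array}
\]
We define $\pr{first}_j$ and $\pr{last}_j$ in the same way, without $Y$, from automata for $0^*$ and $1^*$.

The next two lemmas concern the specification that consists of all rules given so far.

\begin{lemma}\label{lem:sound}
In every open answer set in which $t$ is transitive, there are partial maps $\val_j$ into $\{0,\dots,L_j-1\}$, for $0\leq j\leq k$, with the following property. Whenever one of $\pr{first}_j$, $\pr{last}_j$, $\pr{succ}_j$, $\pr{eq}_j$, $\pr{neq}_j$ holds, its arguments have values under $\val_j$, and these values satisfy its intended meaning.
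\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ follows from Lemma~\ref{lem:order}. Let $j\geq1$. Say that $x$ \emph{shows} the bit $b$ at position $i$ if $\pr{bit}^b_j(x,y)$ holds for some $y$ with $\val_{j-1}(y)=i$.

No element shows both bits at one position. For $j=1$ this holds because $\val_0$ is injective. Let $j\geq2$, and suppose that $x$ shows both bits at $i$. Since $x$ has at most one label, rules (\ref{eq:zero}) and (\ref{eq:one}) apply with the same $u$. They give elements $v,v'$ with $t(v,x)$, $t(x,v')$, $\pr{lab}_{u0}(v)$ and $\pr{lab}_{u1}(v')$. By the induction hypothesis for $\pr{eq}_{j-1}$, we have $\val_{j-1}(v)=\val_{j-1}(v')=i$. Transitivity gives $t(v,v')$, so (\ref{eq:check}) forces $\pr{neq}_{j-1}(v,v')$. This contradicts the induction hypothesis.

If $x$ shows a bit at every position below $L_{j-1}$, let $\val_j(x)$ be the number with these bits. Now consider an atom $\pr{run}^{R,j}_q(x,y,z)$. Induction on its derivation shows that $i=\val_{j-1}(z)$ is defined, that $x$ and $y$ show bits at all positions $0,\dots,i$, and that these bits lead the automaton to $q$. The rule for $R_j$ requires $i=L_{j-1}-1$ and an accepting state, which proves the claim for $R_j$. The same argument applies to $\pr{first}_j$ and $\pr{last}_j$.
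\end{proof}

\begin{lemma}\label{lem:complete}
For every enumeration of $A$ there is an open answer set with this enumeration and with $\pr{max}=\{a_{n-1}\}$, in which $t$ is transitive and has height at most $2k-1$. It has elements $e_0,\dots,e_{L_k-1}$ such that $\pr{first}_k(e_0)$ and all atoms $\pr{succ}_k(e_i,e_{i+1})$ hold.
\end{lemma}
\begin{proof}
The domain consists of $A$ and the nodes of a forest. Every node has a label $u$, the level $j=k-|u|$, and a value below $L_j$. There is one root $e_i$, labelled with the empty word, for each value $i<L_k$.

A node $x$ of level $j\geq2$ with label $u$ has one child for each $i<L_{j-1}$. This child has value $i$ and label $ub$, where $b$ is bit $i$ of the value of $x$. The edge is directed from the child to $x$ if $b=0$, and from $x$ to the child if $b=1$. For a node $x$ of level $1$, let $\pr{mem}(x,\vec a)$ hold iff bit $\val_0(\vec a)$ of the value of $x$ is $1$. Let $t$ be the transitive closure of the directed edges. Directed paths in an oriented forest are simple, and each tree has $k$ levels. So $t$ has height at most $2k-1$.

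By induction on $j$, the definitions derive every atom $\pr{first}_j$, $\pr{last}_j$, $\pr{succ}_j$, $\pr{eq}_j$ or $\pr{neq}_j$ whose arguments have level $j$ and satisfy its intended meaning. This is clear for the tuples of level $0$. For the step, let $x$ have level $j$, let $y$ have level $j-1$ and value $i$, and let $b$ be bit $i$ of the value of $x$. Then $\pr{bit}^b_j(x,y)$ is derived, from $\pr{mem}$ if $j=1$ and from the child of $x$ with value $i$ otherwise. Every value occurs at level $j-1$, so the automata can be run through all positions.

It remains to verify (\ref{eq:check}). Let $t(v,v')$ hold, where $v$ and $v'$ have labels $u0$ and $u1$. Let $z$ be their nearest common ancestor and $u'$ its label. The directed path from $v$ to $v'$ climbs to $z$ and then descends. By the orientation of the edges, the labels of $v$ and $v'$ are $u'0^r$ and $u'1^r$ for some $r$. They differ only in the last letter, so $r=1$. Thus $v$ and $v'$ are distinct siblings. Their values differ, and $\pr{neq}_{j-1}(v,v')$ is derived.
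\end{proof}

\subsection{Simulating a Turing Machine}

Let $\mathcal S$ be a schema with arities at most $d$. Given an enumeration of $A$, the \emph{$d$-code} of $\db$ is a word of length $n^d$ whose letters are subsets of $\mathcal S$. Its letter at position $\val_0(\vec a)$ is the set of those $r\in\mathcal S$ that hold of the prefix of $\vec a$ of the appropriate length. Our Turing machines are deterministic. They have one tape, with cells $0,1,2,\dots$, start in cell $0$, and never move off the tape.

\begin{theorem}\label{th:sim}
Let $k,d\geq1$, let $\mathcal S$ be a schema with arities at most $d$, and let $T$ be a Turing machine with input alphabet $2^{\mathcal S}$. In time polynomial in $2^k$, $d$ and the size of $T$, one can construct a guarded program $P$ with arities at most $2d+2$ such that the following are equivalent, for every $h\geq2k-1$ and every database $\db$ over $\mathcal S$ with $n$ elements:
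\begin{itemize}
\item $\pr{accept}$ is satisfiable w.r.t.\ the knowledge base $(\Sigma_0,P\cup\facts(\db))$ of height $h$;
\item $T$ accepts some $d$-code of $\db$ in fewer than $\exp_k(n^d)$ steps.
\end{itemize}
\end{theorem}
\begin{proof}
We extend the specification by definitions of new predicates, and add no checks. For $s\subseteq\mathcal S$, let $\lambda_s(\vec I)$ be the conjunction of literals over $\mathcal S$ saying that the letter at $\vec I$ is $s$. The following definitions load the tape, where $\Box$ is the blank:
\[
\begin{array}{rcl}
\pr{pos}(\vec I,X)&\gets&\pr{first}_0(\vec I),\ \pr{first}_k(X)\\
\pr{pos}(\vec J,Y)&\gets&\pr{pos}(\vec I,X),\ \pr{succ}_0(\vec I,\vec J),\ \pr{succ}_k(X,Y)\\
\pr{tape}_s(X)&\gets&\pr{pos}(\vec I,X),\ \lambda_s(\vec I)\\
\pr{tape}_\Box(Y)&\gets&\pr{pos}(\vec I,X),\ \pr{last}_0(\vec I),\ \pr{succ}_k(X,Y)\\
\pr{tape}_\Box(Y)&\gets&\pr{tape}_\Box(X),\ \pr{succ}_k(X,Y)
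\end{array}
\]
The rest is the usual simulation in Datalog \citep{dantsin}. Define $\pr{less}$ as the transitive closure of $\pr{succ}_k$, and $\pr{apart}$ as the union of $\pr{less}$ and its converse. Let $q_0$ and $q_a$ be the initial and accepting states of $T$. For all tape symbols $s$ and states $q$, add
\[
\begin{array}{rcl}
\pr{sym}_s(Z,X)&\gets&\pr{first}_k(Z),\ \pr{tape}_s(X)\\
\pr{head}_{q_0}(Z,Z)&\gets&\pr{first}_k(Z)\\
\pr{sym}_s(Z',Y)&\gets&\pr{sym}_s(Z,Y),\ \pr{head}_q(Z,X),\ \pr{apart}(X,Y),\ \pr{succ}_k(Z,Z')\\
\pr{accept}(Z)&\gets&\pr{head}_{q_a}(Z,X)
\end{array}
\]
If $T$, in state $q$ and reading $s$, writes $s'$, enters $q'$ and moves right, add
\[
\begin{array}{rcl}
\pr{sym}_{s'}(Z',X)&\gets&\pr{head}_q(Z,X),\ \pr{sym}_s(Z,X),\ \pr{succ}_k(Z,Z')\\
\pr{head}_{q'}(Z',Y)&\gets&\pr{head}_q(Z,X),\ \pr{sym}_s(Z,X),\ \pr{succ}_k(Z,Z'),\ \pr{succ}_k(X,Y)
\end{array}
\]
For a move to the left, replace $\pr{succ}_k(X,Y)$ by $\pr{succ}_k(Y,X)$. No definition has more than $2d+2$ variables. We obtain $P$ by adding guards as in Lemma~\ref{lem:guard} and leaving out $\facts(\db)$. By that lemma we may argue about the specification itself.

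Take an open answer set with a transitive $t$, and run $T$ on the $d$-code given by the enumeration from Lemma~\ref{lem:order}. By Lemma~\ref{lem:sound} and induction on derivations, all new atoms are true of the values of their arguments. In particular, $\pr{pos}(\vec a,x)$ implies $\val_0(\vec a)=\val_k(x)$. An atom $\pr{sym}_s(z,x)$ implies that cell $\val_k(x)$ holds $s$ at time $\val_k(z)$, and $\pr{head}_q(z,x)$ implies that $T$ then scans this cell in state $q$. So an $\pr{accept}$-atom implies acceptance in fewer than $L_k$ steps.

Conversely, suppose that $T$ accepts the code for some enumeration in fewer than $L_k$ steps. It then visits only cells below $L_k$. In the open answer set of Lemma~\ref{lem:complete}, the new definitions derive this computation step by step on $e_0,\dots,e_{L_k-1}$, and hence derive an $\pr{accept}$-atom.
\end{proof}

\section{Complexity and Expressiveness}\label{sec:results}

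Throughout this section, $h\geq1$ is fixed and $k=\lceil h/2\rceil$. Note that $2k-1\leq h$.

\begin{theorem}\label{th:complexity}
Satisfiability checking w.r.t.\ knowledge bases of height $h$ is $(k+1)$-\EXP-complete. For every fixed $w\geq4$, it is $k$-\EXP-complete if all arities are at most $w$. Both lower bounds hold with the ontology $\Sigma_0$.
\end{theorem}
\begin{proof}
Membership follows by applying Theorem~\ref{th:upper} to $\Phi(\Sigma)\cup P$.

For hardness, take a language in $(k+1)$-\EXP{} and a word $x$. Let $T_x$ be a machine that treats its input as blank, writes $x$, and runs a decider for the language. It has size polynomial in $|x|$ and halts in fewer than $\exp_{k+1}(n)$ steps, for some $n\geq2$ polynomial in $|x|$. Apply Theorem~\ref{th:sim} to $T_x$, the empty schema and $d=n$, and take a database with $n$ elements. Since $\exp_k(n^n)\geq\exp_{k+1}(n)$, the predicate $\pr{accept}$ is satisfiable iff $x$ is in the language.

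For a language in $k$-\EXP, the same argument works with $d=1$. All arities are then at most $4$.
\end{proof}

In particular, if the height is part of the input, the problem is decidable but not elementary. We can also say what it costs to extend Theorem~\ref{th:source} to a transitive role.

\begin{corollary}
Let $h\geq3$. Satisfiability checking w.r.t.\ knowledge bases of height $h$ can be reduced to satisfiability checking w.r.t.\ guarded programs in time $\exp_{k-1}(n^{O(1)})$, but not in time $\exp_{k-2}(n^{O(1)})$. Already for $h=3$ there is no polynomial-time reduction.
\end{corollary}
\begin{proof}
Padding the instances to length $\exp_{k-1}(n^{O(1)})$ puts the problem in 2-\EXP, a class for which guarded programs are hard. A reduction in time $\exp_{k-2}(n^{O(1)})$ would put a $(k+1)$-\EXP-hard problem in $k$-\EXP, contradicting the time hierarchy theorem.
\end{proof}

As usual, a class of databases belongs to a complexity class if the set of standard encodings of its members does.

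\begin{theorem}\label{th:capture}
A class of databases over a fixed schema is definable at height $h$ iff it is closed under isomorphism and belongs to $k$-\EXP.
\end{theorem}
\begin{proof}
($\Rightarrow$) Renaming the constants of $\facts(\db)$ does not affect satisfiability, so the class is closed under isomorphism. The arities are fixed and $\facts(\db)$ has polynomial size, so Theorem~\ref{th:complexity} gives the time bound.

($\Leftarrow$) Let the class be decidable in time $\exp_k(n^e)$ on databases with $n$ elements. Choose $d$ larger than $e$ and than all arities in the schema. A $d$-code can be converted to a standard encoding in time polynomial in $n^d$. So some machine decides the class from $d$-codes in $o(\exp_k(n^d))$ steps. At the cost of one extra pass over the input, we can let its finite control decide finitely many short inputs in $n^d+1$ steps. The machine then needs fewer than $\exp_k(n^d)$ steps for all $n\geq2$. Its answer does not depend on the enumeration, since the class is closed under isomorphism. Now apply Theorem~\ref{th:sim}.
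\end{proof}

\begin{corollary}
Some fixed knowledge base of height $h$ has $k$-\EXP-complete data complexity. Heights $2k-1$ and $2k$ define the same classes of databases, and height $2k+1$ defines strictly more. G-hybrid knowledge bases without a transitive role define exactly the isomorphism-closed classes in \EXP.
\end{corollary}
\begin{proof}
Represent words by linearly ordered databases, and apply Theorem~\ref{th:capture} and the time hierarchy theorem. The last statement is the case $h=1$.
\end{proof}

Further transitive roles of height at most $2$ can be added at no cost, since they can be axiomatized in \dlrom. We close by showing that this is the limit. Two transitive relations are a known source of undecidability in guarded logics \citep{kieronski,kazakov}; the point here is only that height $3$ suffices.

\begin{theorem}\label{th:two}
Satisfiability checking is undecidable for g-hybrid knowledge bases with two transitive roles, each of height at most $3$.
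\end{theorem}
\begin{proof}
Let $t_0,t_1$ be the roles, and let $\pr{zero}$ and $\pr{odd}$ be free. Write $\pi_1(X)$ for $\pr{odd}(X)$ and $\pi_0(X)$ for $\naf\pr{odd}(X)$. Consider the following specification, where $i\in\{0,1\}$:
\[
\begin{array}{rcl}
\pr{succ}(V,X)&\gets&\pi_i(X),\ \naf\pr{zero}(X),\ t_i(V,X),\ t_i(X,W),\ \pi_{1-i}(V),\ \pi_{1-i}(W)\\
\pr{same}(X,Y)&\gets&\pr{zero}(X),\ \pr{zero}(Y)\\
\pr{same}(X,Y)&\gets&\pr{succ}(V,X),\ \pr{succ}(W,Y),\ \pr{same}(V,W)\\
&\gets&t_i(V,W),\ \pi_{1-i}(V),\ \pi_{1-i}(W),\ \naf\pr{same}(V,W)
\end{array}
\]
Given a two-counter machine with initial state $q_0$, add $\pr{conf}_{q_0}(X,X)\gets\pr{zero}(X)$. For an increment of the first counter that leads from $q$ to $q'$, add $\pr{conf}_{q'}(X',Y)\gets\pr{conf}_q(X,Y),\pr{succ}(X,X')$. A decrement uses $\pr{succ}(X',X)$ instead, and a zero test keeps $X$ and uses $\pr{zero}(X)$. Treat the second counter likewise. By Lemma~\ref{lem:guard}, it suffices to show that the machine halts iff the predicate of its halting state is satisfiable.

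Take an open answer set with transitive $t_0,t_1$. Let $D_0$ be the extension of $\pr{zero}$, and let $D_{m+1}$ be the image of $D_m$ under $\pr{succ}$. We prove by induction on $m$:
\begin{itemize}
\item[(a)] if $\pr{same}(x,y)$ holds, then $x\in D_m$ iff $y\in D_m$;
\item[(b)] if $\pr{succ}(v,x)$ holds and $x\in D_{m+1}$, then $v\in D_m$.
\end{itemize}
Statement (a) is immediate for $m=0$. For (b), take $v'\in D_m$ with $\pr{succ}(v',x)$, and let $w$ be the value of $W$ in a derivation of this atom. The index $i$ is determined by $x$, so transitivity gives $t_i(v',w)$ and $t_i(v,w)$. The check gives $\pr{same}(v',w)$ and $\pr{same}(v,w)$, and so $v\in D_m$ by (a). Statement (a) for $m+1$ follows from (a) and (b) for $m$ by inspecting the two rules for $\pr{same}$.

The set $D_0$ is disjoint from all the others, and so by (b) the sets $D_m$ are pairwise disjoint. By induction on derivations, every atom $\pr{conf}_q(x,y)$ has $x\in D_m$ and $y\in D_{m'}$ for a reachable configuration $(q,m,m')$. This proves one direction.

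Conversely, suppose that the machine halts. Take a complete binary tree whose depth is at least the largest counter value. Let $\pr{zero}$ hold at the leaves, and let $\pr{odd}$ hold at odd distance from the leaves. For every node at distance $m>0$ from the leaves, let $t_{m\bmod2}$ linearly order its left child, the node itself, and its right child. Each $t_i$ is a disjoint union of three-element linear orders. The predicate $\pr{same}$ holds between any two nodes at equal distance from the leaves, so the check is satisfied. The run of the machine is derived along the leftmost branch.
\end{proof}

\section{Relation with Guarded Logics and other Related Work}\label{sec:related}

\citet{graedel} showed that transitivity makes the guarded fragment undecidable, and \citet{ganzinger} sharpened this to two variables. With two variables, two transitive relations give undecidability \citep{kieronski,kazakov}, whereas the case of one is decidable \citep{kieronski}. With three variables and equality, one equivalence relation is already too much \citep[Proposition~2]{fiuk}, by a reduction from the G\"odel class with identity \citep{goldfarb}. Since reflexivity and symmetry are guarded conditions, the same holds for one transitive relation. Decidability, in 2-\EXP, is retained if transitive relations occur only in guards \citep{szwast,bednarczyk} or never in guards \citep{amarilli}. Our lower bound mixes the two uses: $t$ is the guard of (\ref{eq:check}) and an ordinary body atom in (\ref{eq:zero}) and (\ref{eq:one}).

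The closest result is due to \citet{fiuk}, who proves that the equality-free guarded fragment with $K$ nested equivalence relations is $(K+2)$-\EXP-complete. Our lower bound shares its general plan with Fiuk's: nested counters in the style of \citet{stockmeyer}, and dummy guards for existential conditions. The settings differ in three ways.
\begin{itemize}
\item In Fiuk's logic, each exponential needs a further relation. Here one relation yields all of them, and the parameter is its height.
\item An equivalence class makes all pairs of its members guarded. A strict order does not, which is why we store zeros below an element and ones above it. Theorem~\ref{th:upper} shows that the resulting factor of two cannot be avoided.
\item Our upper bound allows equality, nominals and recursion under the answer set semantics. With an equivalence relation, equality already causes undecidability.
\end{itemize}
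We know of no earlier bounds for guarded logics with a transitive relation of bounded height.

Several other ingredients are classical. The deletion procedure with ranks is a form of type elimination \citep{pratt}. Describing elements layer by layer by the sets of descriptions that they see goes back to the local finiteness of transitive modal logics of finite depth \citep{segerberg}. Our colours run this recursion from both ends and stop in the middle. Lemma~\ref{lem:order} is inspired by the way \citet{goldfarb} forces unique numbers through conditions on pairs.

Exponential data complexity caused by closed relations in guarded logics was found by \citet{benedikt}, so the hardness part of our case $h\leq2$ has a close precedent. \citet{lutz} obtain $k$-\EXP-hard data complexity, for every $k$, in the guarded fragment with circumscription. On ordered databases, weakly guarded existential rules with input negation capture \EXP{} \citep{gottlob}, and Datalog of order $k+1$ captures $k$-\EXP{} \citep{charalambidis}. By Theorem~\ref{th:capture}, two levels of a transitive role thus add as much expressiveness to g-hybrid knowledge bases as one order adds to Datalog. By contrast, satisfiability for \dllog{} over DL-Lite is in $\Sigma^p_2$ in data complexity \citep{rosati}.

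\section{Conclusions and Directions for Further Research}\label{sec:concl}

G-hybrid knowledge bases stay decidable with one transitive role of bounded height, with no restriction on where the rules use it. The 2-\EXP{} bound of \citet{ghybrid} holds exactly up to height $2$. Beyond that, every second level adds one exponential to the combined complexity, to the data complexity, and to the class of definable properties.

Our lower bound for bounded arity uses guards with four arguments. For arities two and three, Theorem~\ref{th:upper} applies, but we do not know whether it is optimal. The open answer sets built in Section~\ref{sec:upper} are in general infinite, and we leave open whether finite ones always suffice. It would also be interesting to treat transitive roles that have cycles, with bounds on both the height and the size of the strongly connected components.

\end{document}
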